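# A Short Proof of the Convexity of the Image of Quadratic Matrix Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Beck proved that $r+1$ real, or $2r+1$ complex, quadratic matrix (QM) functions of an $n\times r$ matrix have a closed convex joint image, equal to its semidefinite relaxation, provided that $n\ge 2$ and some linear combination of the quadratic terms is positive definite. We give a short self-contained proof of this theorem. It uses one rank-one identity and the fact that a linear functional attains its maximum on a compact set. For at most $r$ real or $2r$ complex constraints, the same identity shows that the semidefinite relaxation of a QM program is tight whenever its value is finite, and gives the S-lemma under Slater's condition alone.

**Keywords** Quadratic matrix functions · Convexity of quadratic maps · Semidefinite relaxation · S-lemma

## 1 Introduction

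Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\theta\in\{1,2\}$ be its dimension over $\mathbb R$. The subject of this paper is the image of a mapping $g=(g_1;\dots;g_m):\mathbb F^{n\times r}\to\mathbb R^m$ whose components are *quadratic matrix (QM) functions* of order $r$:

$$g_i(Z)=\operatorname{Tr}(Z^*A_iZ)+2\Re\operatorname{Tr}(B_i^*Z)+c_i, \tag{1}$$

with $A_i=A_i^*\in\mathbb F^{n\times n}$, $B_i\in\mathbb F^{n\times r}$ and $c_i\in\mathbb R$. Building on [1], Beck [2] obtained three kinds of results for these functions.

(i) *Convexity of the image.* If $m\le\theta r+1$, $n\ge2$ and some linear combination of the $A_i$ is positive definite, then the image of $g$ is closed, convex and equal to its semidefinite relaxation [2, Theorem 3.4]. If $m\le\theta r$, convexity and the equality need no other assumption [2, Theorem 3.1].

(ii) *Tight relaxation.* A QM program with at most $\theta r$ constraints has the same value as its semidefinite relaxation (SDR), if the latter is solvable [2, Theorem 2.2].

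(iii) *S-lemma.* An S-lemma holds for at most $\theta r$ constraints, under Slater's condition and a definiteness condition [2, Lemma 4.3].

Our main purpose is to simplify the proof of the first statement in (i), whose real case with $r=1$ is a theorem of Polyak [3]. The proof in [2] homogenizes the functions, adjoins quadratic forms that encode an orthogonality constraint, and takes a section of the image of the enlarged mapping. The convexity of that larger image is deduced from a theorem of Au-Yeung and Poon on numerical ranges [4], which is quoted and carries the real difficulty. Over $\mathbb R$, a closely related theorem was proved topologically by Barvinok [5]. The remaining statements above rest on a different tool, the rank reduction of Pataki [6].

The proof given here uses none of these tools, and treats both fields at once. We show that the image is invariant under translation by each vector $(v^*A_1v;\dots;v^*A_mv)$. To realize such a translation we replace $Z$ by $Z+vw^*$, which leads to a linear system in $\theta r+1$ real unknowns. If the system has a nontrivial kernel, a scalar quadratic equation finishes the job. An extremal choice of $Z$ forces such a kernel to exist.

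Several ingredients have appeared before. The link between convexity of a quadratic image and invariance under adding values of the homogeneous part goes back to Ramana and Goldman [7]. The closest argument known to us is that of Flores-Bazán and Opazo [8, Theorem 4.6] for two real functions with $r=1$. They realize the same translations after diagonalizing two $2\times2$ matrices simultaneously, a step that is unavailable for general families. Their Lemma 4.2 is the one-variable prototype of our Lemmas 2.2 and 4.1. Rank-one directions, together with the count of $r+1$ unknowns, were used by Wang and Kılınç-Karzan [9, Sect. 4.1] to find the convex hull of the epigraph of a real QM program, and moving along a kernel vector is the idea behind [6]. What we add is the extremal argument of Sect. 3, which reaches the image itself with $\theta r+1$ functions.

Section 2 contains the rank-one identity, and Sect. 3 proves (i). In Sect. 4, which is not needed for (i), the identity yields (ii) with solvability weakened to finiteness of the value, and (iii) without the definiteness condition.

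**Notation** We write $(\cdot)^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm and $\mathbb R_+$ for $[0,\infty)$. The relations $A\succeq0$ and $A\succ0$ mean that $A=A^*$ is positive semidefinite and positive definite, respectively. As in [2], a semicolon stacks entries in a column, $[U]_r$ is the lower right $r\times r$ block of $U$, and val(P) is the infimum of a problem (P). A problem is *solvable* if its infimum is finite and attained. Linearity and dimension always refer to the field $\mathbb R$.

## 2 Rank-One Perturbations of QM Functions

### 2.1 The Image and Its Semidefinite Relaxation

The two sets to be compared are

$$F=\{g(Z):Z\in\mathbb F^{n\times r}\}$$

and

$$W=\{(\operatorname{Tr}(M_1U);\dots;\operatorname{Tr}(M_mU)):U\in\mathbb F^{(n+r)\times(n+r)},\ U\succeq0,\ [U]_r=I_r\},$$

where

$$M_i=\begin{pmatrix}A_i&B_i\\B_i^*&\frac{c_i}{r}I_r\end{pmatrix}.$$

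The set $W$ is a linear image of a convex set, so it is convex. For $v\in\mathbb F^n$, put

$$a(v)=(v^*A_1v;\dots;v^*A_mv)\in\mathbb R^m.$$

**Lemma 2.1** *The set $W$ consists of all finite sums $g(Z)+a(v_1)+\dots+a(v_p)$. In particular, $F\subseteq W$, and $F=W$ if*

$$F+a(v)\subseteq F\quad\text{for every }v\in\mathbb F^n. \tag{2}$$

*Proof* By the Schur complement, the matrices $U$ in the definition of $W$ are exactly

$$U=\begin{pmatrix}ZZ^*+S&Z\\Z^*&I_r\end{pmatrix},\qquad Z\in\mathbb F^{n\times r},\ S\succeq0.$$

For these, $\operatorname{Tr}(M_iU)=g_i(Z)+\operatorname{Tr}(A_iS)$. The matrices $S\succeq0$ are the finite sums $\sum_jv_jv_j^*$, which gives the first claim. Under (2), the terms $a(v_j)$ can be absorbed into $F$ one at a time. □

### 2.2 The Basic Identity

Fix $v\in\mathbb F^n$ and write $a=a(v)$. For each $Z$, define a linear map $T_Z:\mathbb F^r\times\mathbb R\to\mathbb R^m$ by

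$$T_Z(w,\sigma)=\big(2\Re(v^*(A_iZ+B_i)w)\big)_{i=1}^m+\sigma a.$$

Its domain has dimension $\theta r+1$, and it depends continuously on $Z$. Expanding (1) at $Z+vw^*$ gives

$$g(Z+vw^*)+(\sigma-\|w\|^2)\,a=g(Z)+T_Z(w,\sigma). \tag{3}$$

If $w\ne0$ and $s\ge0$, then the equation $t^2\|w\|^2-t\sigma=s$ has a root $t\ge0$. For this root, (3) applied to $(tw,t\sigma)$ reads

$$g(Z+tvw^*)=g(Z)+sa+t\,T_Z(w,\sigma). \tag{4}$$

**Lemma 2.2** *If $g(Z)+sa\notin F$ for some $s\ge0$, then $T_Z$ is injective.*

*Proof* The hypothesis forces $a\neq0$. Since $T_Z(0,\sigma)=\sigma a$, a nonzero element $(w,\sigma)$ of the kernel would have $w\ne0$. Then (4) would give $g(Z)+sa\in F$. □

## 3 Convexity of the Image of QM Mappings

For at most $\theta r$ functions, counting dimensions is enough.

**Theorem 3.1** (Image of $\theta r$ QM Functions [2, Theorem 3.1]) *If $m\le\theta r$, then $F$ is convex and $F=W$.*

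*Proof* No $T_Z$ is injective, so (2) holds by Lemma 2.2. Apply Lemma 2.1. □

With one more function, $T_Z$ may be invertible. In that case, however, any small change of $Z$ can be compensated by a term $vw^*$. This is impossible at a point that is extremal for a functional which ignores such terms.

**Theorem 3.2** (Image of $\theta r+1$ QM Functions [2, Theorem 3.4]) *Let $m\le\theta r+1$ and $n\ge2$, and assume that*

$$\sum_{i=1}^m\mu_iA_i\succ0\quad\text{for some }\mu\in\mathbb R^m. \tag{5}$$

*Then $F$ is closed and convex, and $F=W$.*

*Proof* By (5), the function $q(Z)=\mu^Tg(Z)$ is bounded below and has bounded sublevel sets. Hence, if $g(Z_j)$ converges, then $(Z_j)$ has a convergent subsequence. This shows that $F$ is closed.

By Lemma 2.1, it remains to prove (2). Suppose that $y=g(Z_0)+a\notin F$, where $a=a(v)$. Then $v\ne0$, so $\mu^Ta>0$ by (5). The closed set

$$C=\{(Z,s):\ s\ge0,\ g(Z)+sa=y\}$$

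contains $(Z_0,1)$. It is bounded, because $q(Z)+s\,\mu^Ta=\mu^Ty$ on $C$.

Since $n\ge2$, the matrices $vw^*$, $w\in\mathbb F^r$, form a proper subspace of $\mathbb F^{n\times r}$. Let $\ell$ be a nonzero linear functional that vanishes on this subspace, and let $(\widehat Z,\hat s)$ maximize $\ell(Z)$ over $C$.

As $y\notin F$, we have $\hat s>0$, and $T_{\widehat Z}$ is injective by Lemma 2.2. Since $m\le\theta r+1$, it is invertible. Thus, for all $Z$ near $\widehat Z$, the pair

$$(w,\sigma)=T_Z^{-1}(y-g(Z))$$

is defined and depends continuously on $Z$. It equals $(0,\hat s)$ at $Z=\widehat Z$, so $\sigma-\|w\|^2>0$ for $Z$ near $\widehat Z$. For all these $Z$, identity (3) says that

$$(Z+vw^*,\ \sigma-\|w\|^2)\in C,$$

and therefore $\ell(Z)=\ell(Z+vw^*)\le\ell(\widehat Z)$. But a nonzero linear functional has no local maximum. This contradiction proves (2). □

**Remark 3.1** None of the three hypotheses can be dropped. Let $x\in\mathbb R^{\theta r}$ list the real coordinates of the first row of $Z$. The $\theta r+1$ QM functions $(x;\|x\|^2)$ have a paraboloid as their image, which is not convex. For $n=1$, only the hypothesis $n\ge2$ fails, and for $n\ge2$ only (5) fails. Adjoining $\operatorname{Tr}(Z^*Z)$ restores (5) with $m=\theta r+2$, and the image still projects onto the paraboloid.

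## 4 Tightness of the SDR and the S-Lemma

If we only ask to reach a point of $W$ up to a shift along a ray, neither (5) nor $n\ge2$ is required.

**Lemma 4.1** *Let $m\le\theta r+1$, $v\in\mathbb F^n$ and $e\in\mathbb R^m$, with $-e\notin\mathbb R_+a(v)$. Then $F+a(v)\subseteq F+\mathbb R_+e$.*

*Proof* Write $a=a(v)$. We need only consider $Z$ with $g(Z)+a\notin F$. By Lemma 2.2, $T_Z$ is then injective, hence invertible, and we can solve $T_Z(w,\sigma)=-e$. If $w=0$, then $\sigma a=-e$, so $\sigma<0$ and $a\in\mathbb R_+e$. If $w\ne0$, then (4) with $s=1$ gives $g(Z)+a=g(Z+tvw^*)+te$ with $t\ge0$. □

### 4.1 Quadratic Matrix Programming

Let $f_0,\dots,f_k$ be QM functions of order $r$, and let $\Omega\subseteq\mathbb R^k$ be any set. Taking for $\Omega$ a product of half-lines and points gives the inequality and equality constraints of [2]. With $F$ and $W$ formed from $g=(f_0;\dots;f_k)$, the QM program and its relaxation are

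$$\begin{aligned}
\text{(QMP)}\quad&\inf\{y_0:\ y\in F,\ (y_1;\dots;y_k)\in\Omega\},\\
\text{(SDR)}\quad&\inf\{y_0:\ y\in W,\ (y_1;\dots;y_k)\in\Omega\}.
\end{aligned}$$

**Theorem 4.1** (Tightness of the SDR; cf. [2, Theorem 2.2]) *If $k\le\theta r$ and* val(SDR) *is finite, then* val(QMP) = val(SDR). *If, in addition,* (SDR) *is solvable, then so is* (QMP).

*Proof* Let $e=(1;0;\dots;0)$. By Lemma 2.1, $W$ is invariant under adding $a(tv)=t^2a(v)$. Since val(SDR) is finite, no $v$ can satisfy $-e\in\mathbb R_+a(v)$. Lemma 2.1 and repeated use of Lemma 4.1 now give

$$F\subseteq W\subseteq F+\mathbb R_+e.$$

So each feasible point of (SDR) can be replaced by a point of $F$ with the same constraint values and no larger objective value. Both claims follow. □

### 4.2 S-Lemma under Slater's Condition

**Theorem 4.2** (S-Lemma for QM Functions; cf. [2, Lemma 4.3]) *Let $f_0,\dots,f_k$ be QM functions of order $r$, where $1\le k\le\theta r$. Assume that some $\widetilde Z$ satisfies $f_i(\widetilde Z)<0$ for $i=1,\dots,k$. Then the following are equivalent:*

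(i) *$f_0(Z)\le0$ whenever $f_1(Z)\le0,\dots,f_k(Z)\le0$.*

(ii) *There are $\lambda_1,\dots,\lambda_k\ge0$ such that $f_0(Z)\le\sum_{i=1}^k\lambda_if_i(Z)$ for all $Z\in\mathbb F^{n\times r}$.*

*Proof* Clearly (ii) implies (i). Assume (i), and take $g=(-f_0;f_1;\dots;f_k)$, so that $m=k+1\ge2$. A ray $\mathbb R_+a(v)$ cannot contain the negatives of two different coordinate vectors. Hence, for each $v$, Lemma 4.1 applies with some coordinate vector $e$, and Lemma 2.1 gives $W\subseteq F+\mathbb R^m_+$.

By (i), $F$ misses the open negative orthant, and therefore so does the convex set $W$. Separating $W$ from this orthant gives a nonzero $(\lambda_0;\dots;\lambda_k)\in\mathbb R^m_+$ with

$$-\lambda_0f_0(Z)+\sum_{i=1}^k\lambda_if_i(Z)\ge0\quad\text{for all }Z.$$

Setting $Z=\widetilde Z$ shows that $\lambda_0>0$. Division by $\lambda_0$ yields (ii). □

**Remark 4.1** In [2, Lemma 4.3], it is also assumed that $-f_0+\sum_i\mu_if_i$ has a positive definite quadratic term for some $\mu_i\ge0$, and statement (ii) is rewritten as two equivalent linear matrix inequalities. Theorem 4.2 does not need that assumption. Its case $r=1$ is therefore the full real and complex S-lemma of Fradkov and Yakubovich [10].
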